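# Adaptive Group Testing on the Stochastic Block Model: A Short Proof of the Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group testing identifies the infected members of a population by testing pooled samples. To study infections that cluster in communities, Ahn, Chen and Özgür introduced the stochastic block infection model (SBIM) and proved a lower bound on the expected number of adaptive tests. Their proof truncates two binomial variables and controls both with tail bounds. We give a shorter proof that uses one pointwise estimate of the binary entropy function and one application of Jensen's inequality. It needs no truncation or concentration, and it allows arbitrary constants in the hypotheses. With little extra work, the same lemma determines the optimal number of tests up to a constant factor in the sparse regime. We also correct a lower bound stated for noisy tests.

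## I. Introduction

Dorfman [2] observed that one negative test on a pooled sample clears everyone in the pool, so a rare disease can be screened with few tests. In the classical probabilistic model, people are infected independently. The entropy of the infection pattern, which bounds the number of tests from below, is then immediate to compute. Contagion makes the infections dependent, and estimating the entropy becomes the main difficulty.

Ahn, Chen and Özgür [1] carried out such an estimate for a model in which random *seeds* infect others at one rate within their community and at a lower rate outside it. Their main result on this model is the SBIM Lower Bound [1, Theorem 2]. Its proof conditions on the seeds and confines the number of outside seeds to a window by a Chernoff bound. It then truncates the number of inside seeds at a tuned threshold, so that the binary entropy is monotone on the remaining range. Finally, it splits that range in two and controls the truncation by Hoeffding's inequality.

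In this paper, we replace those steps with a single lemma. The binary entropy is concave, so Jensen's inequality bounds its mean in the wrong direction. However, the entropy contributed *per seed* has a convex lower bound, and Jensen's inequality applies to that. Only the mean number of seeds enters the argument. Applying the lemma inside and outside a community gives the two terms of the theorem.

*a) Related Works:* The closest work is [1]. We take from it the model, the step of conditioning on the seeds, and the two mutual information inequalities identified in the Appendix. Everything we use from it is reproved here. Nikolopoulos et al. [3] had earlier obtained an entropy bound by conditioning on the hidden states of families. The device of writing a count as a sum of indicators and conditioning on one of them, known as size biasing, is standard.

Later work treats other correlated models. Nikpey, Sarkar and Saeedi Bidokhti [4] give an algorithm for arbitrary priors whose cost is bounded in terms of the entropy and the number of infections. Li, Chai and Zhang [5] give counting bounds for infections clustered on a graph. We know of no other proof of [1, Theorem 2].

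*b) Notation:* Logarithms are natural, entropies are in nats, and $\mathsf h_{\mathsf b}$ is the binary entropy function. We write $f\preceq g$, or $g\succeq f$, if $f\le Cg$ for a constant $C>0$ that depends only on the constants in the hypotheses. We define
$$\varphi(x)\triangleq\max\{1,\ 1+\log(1/x)\},\qquad x>0.$$
The expressions $x\varphi(x)$ and $x\log(1/x)$ are read as $0$ at $x=0$.

*c) Paper Organization:* Section II collects preliminaries and Section III defines the model. Section IV-A proves the main theorem, and the rest of Section IV finds the optimal order of the number of tests. Section V concerns noisy tests, and Section VI concludes. The Appendix proves the supplementary results, on which Section IV-A does not depend.

## II. Background and Preliminary Results

### A. The Group Testing Problem

Let $X=(X_1,\dots,X_n)\in\{0,1\}^n$ record who is infected. A test selects a subset of $[n]=\{1,\dots,n\}$ and reports whether it contains an infected person. An adaptive algorithm chooses each test after seeing the earlier outcomes and stops after a random number $T$ of tests. Except in Section V, it must recover $X$ with zero error.

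### B. Information-Theoretic Lower Bounds

Once the algorithm's own randomness is fixed, the outcomes form a binary prefix code for $X$ [6]. The expected length of such a code is at least $H(X)/\log 2$ [7, Theorem 5.3.1]. In particular,
$$\mathbb E[T]\ge H(X).\tag{1}$$

To estimate entropies, we use the inequality $\log u\le u-1$ in the form
$$x\log(1/x)\le 1-x,\quad\text{equivalently}\quad(1-x)\varphi(x)\ge\log(1/x),\qquad 0<x\le1.\tag{2}$$
The function $\varphi$ is nonincreasing, and it is convex because it is a maximum of convex functions. Since $\varphi\ge1$, for $C\ge1$ we have
$$\varphi(x)\le\varphi(Cx)+\log C\le(1+\log C)\,\varphi(Cx).\tag{3}$$

## III. Stochastic Block Infection Model (SBIM)

The population is divided into $m=n/k$ known communities of size $k$. For $p>0$ and $0\le q_2<q_1\le 1$, the model $\mathsf{SBIM}(n,k,p,q_1,q_2)$ has two stages.

1. **Seed Selection:** Each person $u$ independently becomes a seed with probability $p$. We write $S_u$ for the indicator of this event and $S=(S_1,\dots,S_n)$.
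2. **Neighbor Infection:** Each seed transmits to each other person independently, with probability $q_1$ if they share a community and $q_2$ otherwise.

The infected people are the seeds and the recipients of transmissions.

We take $2\le k\le n/2$, so that both rates occur in the model. Appendix C covers $k=1$ and $k=n$. We also take $p$ bounded away from $1$. For $k\ge3$ this follows from the hypotheses of Theorem 1. For $k\le2$ it must be read into the statement in [1], since no tests are needed when $p=1$.

Throughout, we set
$$a\triangleq kpq_1,\qquad b\triangleq npq_2.$$
By (2), $1-x\ge e^{-x/(1-p)}$ for $0\le x\le p$. Hence each person $v$ is healthy with probability
$$\pi\triangleq\mathbb P(X_v=0)=(1-p)(1-pq_1)^{k-1}(1-pq_2)^{n-k}\ge e^{-(p+a+b)/(1-p)}.\tag{4}$$

## IV. Bounds for the SBIM

### A. Information-Theoretic Lower Bound

The following lemma bounds the uncertainty that one group of potential transmitters creates at one person. It holds for all parameter values.

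**Lemma 1.** *Let $W\subseteq[n]\setminus\{v\}$ consist of $N$ people, each of whom, if a seed, transmits to $v$ with the same probability $q$. Then*
$$H(X_v\mid S)\ \ge\ \pi\,(1-q)\,Npq\;\varphi(q+Npq).$$

*Proof.* We may assume $\pi>0$, $N\ge1$ and $0<q<1$, as the right side is otherwise zero. Let $Z$ be the number of seeds in $W$, and put $y=(1-q)^Z$. By (2) and the union bound,
$$yqZ\ \le\ y\log(1/y)\ \le\ 1-y\ \le\ \min\{1,qZ\}.$$
Therefore
$$\mathsf h_{\mathsf b}(y)=y\log\frac1y+(1-y)\log\frac1{1-y}\ \ge\ y\,qZ\,\varphi(qZ).$$

We have $\mathbb P(X_v=0\mid S)=ty$, where $t\in[0,1]$ depends only on the seed indicators outside $W$. Concavity gives $\mathsf h_{\mathsf b}(ty)\ge t\,\mathsf h_{\mathsf b}(y)$, so
$$H(X_v\mid S)\ \ge\ \mathbb E\big[ty\,qZ\varphi(qZ)\big]=\pi q\;\mathbb E\big[Z\varphi(qZ)\mid X_v=0\big].$$

Since $y=\prod_{u\in W}(1-q)^{S_u}$, Bayes' rule shows that, given $X_v=0$, the indicators $(S_u)_{u\in W}$ are independent with common mean
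$$p'=\frac{p(1-q)}{1-pq}\in[\,p(1-q),\ p\,].$$
Writing $Z=\sum_{u\in W}S_u$ and applying Jensen's inequality to $\varphi$, we obtain
$$\begin{aligned}
\mathbb E\big[Z\varphi(qZ)\mid X_v=0\big]&=\sum_{u\in W}p'\;\mathbb E\big[\varphi(qZ)\mid X_v=0,\ S_u=1\big]\\
&\ge Np'\,\varphi\big(q+(N-1)p'q\big)\\
&\ge Np(1-q)\,\varphi(q+Npq).\qquad\square
\end{aligned}$$

We now obtain [1, Theorem 2].

**Theorem 1 (SBIM Lower Bound).** *Assume*

1. $npq_2\preceq1$,
2. $np\succeq1$,
3. $kpq_1\preceq1$,
4. $q_1\le 1\big/\sqrt{2k\big(\log\frac1{kp}+1\big)}$.

*Then every adaptive algorithm that recovers $X$ under $\mathsf{SBIM}(n,k,p,q_1,q_2)$ satisfies*
$$\mathbb E[T]\ \succeq\ m^2k^2pq_2\log\frac1{npq_2}+mk^2pq_1\log\frac1{q_1+npq_2}.$$
*The bound also holds with the last logarithm increased to $\log(1/q_1)$.*

*Proof.* Given $S$, the coordinates of $X$ are independent. By (1) and symmetry,
$$\mathbb E[T]\ge H(X)\ge H(X\mid S)=nH(X_v\mid S).$$
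It therefore suffices to show that $H(X_v\mid S)\succeq a\log(1/q_1)$ and $H(X_v\mid S)\succeq b\log(1/b)$. Assumptions 1 and 3 and (4) give $\pi\succeq1$. The radicand in Assumption 4 cannot be negative, so $kp\le e$.

*Inside the community.* Apply Lemma 1 to the $k-1\ge k/2$ other members of the community of $v$. By (3) and then (2),
$$H(X_v\mid S)\succeq a(1-q_1)\,\varphi\big((1+kp)q_1\big)\succeq a(1-q_1)\,\varphi(q_1)\ge a\log(1/q_1).\tag{5}$$

*Outside the community.* Apply Lemma 1 to the remaining $n-k\ge n/2$ people. Assumption 2 gives $q_2\preceq b$, so by (3),
$$H(X_v\mid S)\succeq b(1-q_2)\,\varphi(q_2+b)\succeq b(1-q_2)\,\varphi(b).\tag{6}$$
We may assume $0<b<1$, since otherwise $b\log(1/b)\le0$. If $np\ge1$, then $q_2\le b$. If $np<1$, then $q_2<q_1\le1/\sqrt2$ by Assumption 4. Either way $1-q_2\ge(1-b)/4$, so (6) and (2) give $H(X_v\mid S)\succeq b\log(1/b)$. $\square$

**Remark 1.** In [1], Assumption 4 is chosen to make Hoeffding's inequality strong enough. We use it only to get $kp\preceq1$ and to control $1-q_2$, and both deductions also hold if its logarithm is taken in base 2. It can be replaced, for example, by $kp\preceq1$ and $q_2\le1/2$, with no restriction on $q_1$. This confirms the suggestion in [1, Remark 1] that the hypotheses can be relaxed.

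### B. Algorithm Analysis

To see how sharp (5) and (6) are, we compare them with the classical tree-splitting procedure of multiple-access communication [8], [6].

> **Recursive Halving**
> 1. List the population community by community, and pad the list with healthy dummies up to the next power of two.
> 2. Test the whole list.
> 3. Whenever an interval of length greater than one tests positive, test both of its halves.

The infected people are exactly the positive singletons. The next result is proved in Appendix A.

**Theorem 2 (Optimal Order).** *Assume that $kp\preceq1$, that $npq_2\preceq1$, that $q_1$ is bounded away from $1$, and that either $np\succeq1$ or $q_2=0$. Then the minimum of $\mathbb E[T]$ over zero-error adaptive algorithms is within constant factors of*
$$1+n\big(p\,\varphi(p)+a\,\varphi(q_1)+b\,\varphi(b)\big).\tag{7}$$
*Recursive halving attains this order.*

### C. Discussion

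The three terms in parentheses in (7) account for the seeds, transmissions within communities, and transmissions between communities. In [1, Section V-A], the authors ask for a sharper lower bound when $kp$ is small and $q_2>0$. Theorem 2 gives the exact order under the assumptions above.

The case $q_2=0$ is the disjoint $k$-cliques model. There, the hypothesis $q_1\preceq(k\log\frac1{kp})^{-1/2}$ of [1, Theorem 5] implies $\log k+\log\log\frac1{kp}\preceq\varphi(q_1)$. Also $\log\frac1{kp}\le\varphi(p)$. Hence, for $q_1$ bounded away from $1$, (7) recovers that theorem, which is the lower bound behind the order-optimality result of [1].

## V. Noisy Setting

Suppose now that each outcome is flipped independently with probability $\rho\in(0,\frac12)$, and let $I(\rho)=\log2-\mathsf h_{\mathsf b}(\rho)$. The algorithm returns an estimate $\hat X$ with error probability $P_e$. It is asserted in [1, Theorem 1] that $H(X)\to\infty$ and $P_e\to0$ imply $\mathbb E[T]\ge H(X)/I(\rho)$ for every prior.

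This assertion is false without a further hypothesis. Take the SBIM with $k=n/2$, $p=n^{-3/2}$, $q_1=1/2$ and $q_2=0$. Lemma 1 gives $H(X)\succeq\sqrt n$. However, $\mathbb P(X\ne0)\le np\to0$, so declaring everyone healthy achieves $P_e\to0$ with no tests. The faulty step is in [1, Lemma 8], which assumes that conditioning on the error *event* cannot increase entropy.

A second-moment condition repairs the statement. The variance of the information plays a similar role in variable-length compression with errors [9]. The proof is in Appendix B.

**Theorem 3 (Noisy Lower Bound).** *For an arbitrary prior, let $\imath(x)=-\log\mathbb P(X=x)$. If $H(X)\to\infty$ and $\mathbb E[\imath(X)^2]\preceq H(X)^2$, then every adaptive algorithm with $P_e\to0$ satisfies*
$$\mathbb E[T]\ge(1-o(1))\,\frac{H(X)}{I(\rho)}.$$

## VI. Conclusion

We proved the SBIM Lower Bound by applying one non-asymptotic inequality twice, and we used the same inequality to find the optimal order of the number of tests in the sparse regime. We have not determined the leading constant. Another open direction is to allow several rounds of transmission, in which case the infections are no longer independent given the seeds.

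## Appendix

### A. Proof of Theorem 2

*Lower bound.* Since $X$ is not constant, $T\ge1$. We again have $\pi\succeq1$. Apart from this, (5) uses only $kp\preceq1$, and (6) uses only $np\succeq1$ and is trivial when $q_2=0$. As $1-q_2\ge1-q_1\succeq1$, these inequalities give
$$H(X)\succeq n\big(a\varphi(q_1)+b\varphi(b)\big)\ge n(a+b).\tag{8}$$

For the remaining term, we start as in [1, Lemma 2]. The $S_v$ are independent and $H(S\mid X)\le\sum_vH(S_v\mid X_v)$, so
$$H(X)\ge I(X;S)\ge nI(X_v;S_v).$$
Put $r=1-\pi$, so that $p\le r\le p+a+b$. The quantity $I(X_v;S_v)$ is the average divergence of the law of $X_v$ given $S_v$ from the law of $X_v$. Keeping only the term $S_v=1$, and using $\log(1/r)\ge\pi\succeq1$, we get
$$H(X)\ge np\log(1/r)\succeq np\,\varphi(r).\tag{9}$$
By (3),
$$p\varphi(p)\le p\varphi(r)+p\log(r/p)\le p\varphi(r)+a+b.$$
Thus (8) and (9) give $H(X)\succeq np\varphi(p)$, and (1) completes the lower bound.

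*Upper bound.* The number of tests is at most one plus twice the number of positive dyadic intervals. Consider an interval of length $s$. It contains a seed with probability at most $sp$, and it receives a transmission between communities with probability at most $sb$. It meets at most $s/k+2$ communities, so it receives a transmission within a community with probability at most
$$(s/k+2)\,kp\min\{1,sq_1\}\le sp+2kp\min\{1,sq_1\}.$$
The interval is therefore positive with probability at most
$$2\min\{1,sp\}+\min\{1,sb\}+2kp\min\{1,sq_1\}.$$
There are at most $2n/s$ dyadic intervals of length $s=2^j$. Splitting the sum where $2^{-j}$ crosses $x$ shows that $\sum_{j\ge0}\min\{2^{-j},x\}\preceq x\varphi(x)$. Summing over $j$ with $x=p,b,q_1$ gives (7). $\square$

### B. Proof of Theorem 3

We may assume $\mathbb E[T]<\infty$. Condition on the algorithm's randomness and the first $i-1$ outcomes. If an $i$th test is made, its outcome has entropy at most $\log2$, and entropy exactly $\mathsf h_{\mathsf b}(\rho)$ when $X$ is also given. As in [1], data processing and the chain rule yield
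$$I(X;\hat X)\le\sum_{i\ge1}\mathbb P(T\ge i)\,I(\rho)=I(\rho)\,\mathbb E[T].$$
Let $\mathcal E=\{\hat X\ne X\}$. By nonnegativity of divergence, the law of $X$ given $\mathcal E$ has entropy at most $\mathbb E[\imath(X)\mid\mathcal E]$. Revealing whether $\mathcal E$ occurs and then applying the Cauchy–Schwarz inequality gives
$$H(X\mid\hat X)\le\log2+\mathbb E[\mathbf 1_{\mathcal E}\,\imath(X)]\le\log2+\sqrt{P_e\,\mathbb E[\imath(X)^2]}=o(H(X)).$$
Adding the two displays proves the claim. $\square$

### C. The Cases $k=1$ and $k=n$ of Theorem 1

In each case, one of the two rates has no effect on the model. The proof of Theorem 1 applies unchanged to the term containing the other rate. The term containing the unused rate can also be kept, as follows.

If $k=1$, that term is at most $npq_1\log(1/q_1)\le np$, which is covered by (9).

If $k=n$, then $b\le a$, and Assumption 2 gives $a\succeq q_1$. Since $x\varphi(x)$ is increasing, $b\log(1/b)\le a\varphi(a)\preceq a\varphi(q_1)$. This is covered by (5) when $q_1$ is bounded away from $1$. Some such condition is necessary, because a single test suffices when $k=n$ and $q_1=1$. $\square$
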